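# A White Noise Proof of the Optimal Kernel Halfwidths for Gaussian Evolutionary Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riedel (1993) estimates an evolutionary log-spectrum by smoothing the logarithm of a tapered spectrogram in time and frequency, and derives the expected loss by a formal expansion. We give a short proof of the leading order loss formula, with some coefficients corrected. We assume a Gaussian process whose amplitude has $p\ge2$ continuous derivatives, an interior point where the spectrum is positive, and a taper whose bandwidth $w$ is comparable to its reciprocal length. Let $\tau$ and $\lambda$ be the time and frequency scales. When $w^2\asymp\lambda/\tau$, the log-spectrogram is the log-spectrum, plus the log-spectrogram of white noise, plus a remainder which is negligible before any smoothing. No covariance of the nonstationary process is then needed. For kernels of order $p$, halfwidths of size $(\tau\lambda)^{-1/(2p+2)}$ give a loss of order $(\tau\lambda)^{-(p-q)/(p+1)}$ for the $q$th derivative, $q<p$. When $q=0$ and the two bias coefficients are nonzero and of the same sign, we obtain the optimal constants. For Lipschitz kernels, plug-in halfwidths confined to a fixed range around the optimum attain the same loss.

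## I. Introduction

This article concerns the two stage estimate of an evolutionary spectrum $S(f,t)$. A tapered Fourier transform $y(f,t)$ is computed on a time-frequency lattice, and $\ln|y|^2$ is then averaged with a product kernel. The main result of Riedel (1993) is the leading order expected loss of this estimate, together with the taper bandwidth and kernel halfwidths which follow from it.

The model and the first design relations are due to Priestley (1965, 1966). Riedel's derivation expands the covariance of the transforms at pairs of lattice points, applies the Gaussian fourth moment identity, and linearizes the logarithm. He notes that the last step is not strictly valid, and Riedel & Sidorenko (1996) point out that linearization makes an error of order one for a single taper. Dahlhaus (1996; 2012, Theorem 4.7) treats second order smoothing of the local periodogram itself, where no logarithm intervenes. We know of no earlier rigorous proof for the logarithmic estimate.

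We replace the covariance calculation by a comparison with white noise at a single lattice point. Put $n=\tau\lambda$. For Riedel's choice of taper, the comparison has an error of nearly $n^{-1/2}$. The error scale of the smoother is at least $n^{-p/(2p+2)}$, which is larger for every $p$. The triangle inequality therefore removes the nonstationarity, and what is left is kernel regression with a known stationary noise.

Comparing a Fourier transform with that of the driving noise is Bartlett's decomposition (Brockwell & Davis (1991), Section 10.3). For stationary series, Faÿ, Moulines & Soulier (2002) apply it to nonlinear functions of the periodogram, and Fan & Kreutzberger (1998) treat log-periodogram smoothing as a regression problem. We use the same idea in the time-frequency plane.

Section II makes the comparison and finds the bias of the point estimate. Section III smooths the signal and the white noise term. Section IV states and proves the loss formula, optimizes it, and lists the corrections to the printed formulas. Section V treats data-based halfwidths, and Section VI discusses the scope of the proof. The appendix extends the loss formula to other taper lengths.

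## II. Point Estimates and White Noise

We consider a sequence of processes with time scale $\tau$ and frequency scale $\lambda\le1$, along which $n=\tau\lambda\to\infty$. The letters $C$ and $c$ denote positive constants independent of $n$, and $a\asymp b$ means $c\le a/b\le C$. Frequencies lie on the circle, represented by $[-1/2,1/2]$. We write $\|\cdot\|$ for the $L^2$ norm of a function or sequence, and $\|X\|_m=(\mathrm E|X|^m)^{1/m}$ for a random variable.

**(A) The process.** Let
$$x_t=\int A(f,t)e^{2\pi ift}\,dZ(f),\qquad A(-f,t)=\overline{A(f,t)},\tag{2.1}$$
where $Z$ is the spectral process of real Gaussian white noise with unit variance. Put $S=|A|^2$ and $\theta=\ln S$. In the slow variables $\bar f=f/\lambda$ and $\bar t=t/\tau$, the amplitude and its derivatives through order $p\ge2$ have a bound and a modulus of continuity independent of $n$. The point of estimation satisfies
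$$|A(f_0,t_0)|\ge c,\qquad c\lambda\le f_0\le\tfrac12-c\lambda .$$
The lattice points used below lie at slow distance $o(1)$ from $(f_0,t_0)$, and the record covers their windows. All bounds are uniform over these points.

**(B) The taper.** The taper $\nu_j$ is real, even and supported on $|j|<N/2$, with $\|\nu\|=1$. Its window and bandwidth are
$$V(u)=\sum_j\nu_je^{2\pi iju},\qquad w=\|uV\|.$$
We assume $w\le C/N$, as holds for the sine and Hann tapers, and
$$\epsilon\equiv w/\lambda+N/\tau\to0 .$$

Write $\Delta\nu_j=\nu_j-\nu_{j-1}$. Parseval's identity gives $w\asymp\|\Delta\nu\|\ge1/N$, so $w\asymp1/N$. The two terms of $\epsilon$ thus have product $\asymp1/n$. Hence $\epsilon\ge cn^{-1/2}$, and $\epsilon\asymp n^{-1/2}$ exactly when $w^2\asymp\lambda/\tau$. This is Riedel's choice, and we call such a taper *balanced*.

With $\gamma$ denoting Euler's constant, the point estimate is
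$$\hat\theta_\nu=\ln|y|^2+\gamma,\qquad y(f,t)=\sum_j\nu_jx_{t+j}e^{-2\pi if(t+j)} .$$
Let $dW$ equal $dZ$ on the positive frequencies, and an independent copy of $dZ$ on the negative frequencies. Then $W$ is circular complex white noise. Its tapered transforms
$$\xi(f,t)=\int V(f'-f)e^{2\pi i(f'-f)t}\,dW(f')\tag{2.2}$$
are jointly circular Gaussian variables with $\mathrm E|\xi|^2=1$. Since $|\xi|^2$ is exponential, $\eta\equiv\ln|\xi|^2+\gamma$ has mean zero and finite moments of all orders.

**Lemma 1.** $\|y(f,t)-A(f,t)\xi(f,t)\|_2\le C\epsilon$.

*Proof.* For a sequence $a_j$ supported on $|j|\le N$ and a function $F(u,s)$ continuously differentiable in $s$,
$$\Big\|\sum_ja_j[F(u,j)-F(u,0)]e^{2\pi iju}\Big\|\le2N\|a\|\sup_{u,\,|s|\le N}|\partial_sF| .\tag{2.3}$$
Indeed, the sum equals $\int_{-N}^N\partial_sF(u,s)P_s(u)\,ds$, where $P_s$ is, up to sign, a partial sum of $\sum a_je^{2\pi iju}$. Parseval's identity gives $\|P_s\|\le\|a\|$.

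By Eq. 2.1, $y=\int g(f'-f)e^{2\pi i(f'-f)t}dZ(f')$, where
$$g(u)=\sum_j\nu_jA(f+u,t+j)e^{2\pi iju}.\tag{2.4}$$
We make three replacements, and measure each in root mean square.

- Replacing $t+j$ by $t$ in $A$ costs $CN/\tau$, by Eq. 2.3.
- Replacing $A(f+u,t)V(u)$ by $A(f,t)V(u)$ costs $C\|uV\|/\lambda=Cw/\lambda$.
- Replacing $Z$ by $W$ affects only negative $f'$. There $|u|\ge c\lambda$, so the cost is again $Cw/\lambda$. ∎

**Lemma 2.** *For each fixed $0<\alpha<1$,*
$$\hat\theta_\nu=\theta+\eta+r,\qquad\|r\|_2\le C_\alpha\epsilon^\alpha .\tag{2.5}$$

*Proof.* Put $Y=y/A$, so that $r=2\ln|Y/\xi|$. The inequality $\ln(1+s)\le s^\alpha/\alpha$ for $s\ge0$ gives
$$|r|\le(2/\alpha)\,|Y-\xi|^\alpha\,\big(|Y|^{-\alpha}+|\xi|^{-\alpha}\big).$$
By Lemma 1, the planar Gaussian vector $Y$ has covariance $\frac12I+O(\epsilon)$. Thus $Y$ and $\xi$ have bounded densities in the plane, and the last factor is bounded in $L^m$ for any fixed $m$ with $2<m<2/\alpha$. Since $Y-\xi$ is Gaussian, $|Y-\xi|^\alpha$ is $O(\epsilon^\alpha)$ in $L^{m'}$ for every finite $m'$. Apply Hölder's inequality with $1/m+1/m'=1/2$. ∎

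For a balanced taper, Eq. 2.5 is all that the loss formula needs from this section. Riedel arrives at that taper through the bias of $|y|^2$, and we now recover this separate result. Let $\sigma^2=\sum j^2\nu_j^2$. Since $\nu_j^2\le2\|\nu\|\|\Delta\nu\|\le C/N$, we have $\sigma\asymp N$.

**Proposition 1.** *We have $\mathrm E|y|^2=S+O(\epsilon^2)$. Suppose also that $\int_{|u|>\delta\lambda}u^2V^2=o(w^2)$ for every $\delta>0$, as holds for the sine and Hann tapers. Then*
$$\mathrm E|y|^2-S=\tfrac12w^2\,\partial_f^2S+\tfrac12\sigma^2\,\partial_t^2S+O(1/n)+o(\epsilon^2),\tag{2.6}$$
*and the $O(1/n)$ term is absent when $A$ is real.*

*Proof.* Let $V_m=\sum j^m\nu_je^{2\pi iju}$. Applying Eq. 2.3 to the Taylor remainder in time gives
$$g=AV+A_tV_1+\tfrac12A_{tt}V_2+o(\epsilon^2)\quad\text{in }L^2,$$
with the amplitudes evaluated at $(f+u,t)$. Both $V$ and $V_2$ are real, and $VV_1=(V^2)'/4\pi i$. Squaring, and integrating the cross term by parts, we find
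$$\mathrm E|y|^2=\int SV^2-\frac1{2\pi}\int\partial_f\mathrm{Im}(\bar AA_t)\,V^2+\int\Big(|A_t|^2|V_1|^2+\mathrm{Re}(\bar AA_{tt})VV_2\Big)+o(\epsilon^2).$$
Since $V^2$ is even, the first integral is $S+O(w^2/\lambda^2)$. Under the extra hypothesis it is $S+\frac12w^2\partial_f^2S+o(\epsilon^2)$. The second integral is $O(1/n)$, and vanishes for real $A$.

Differencing $j^m\nu_j$ gives $\|uV_m\|\le CN^{m-1}$, so the part of $V_m$ in $|u|>\delta\lambda$ has norm $o(N^m)$. In the third integral we may therefore set $u=0$ in the amplitudes, at a cost of $o(\epsilon^2)$. Finally, $\int|V_1|^2=\int VV_2=\sigma^2$ and $|A_t|^2+\mathrm{Re}(\bar AA_{tt})=\frac12\partial_t^2S$. ∎

Thus *the bandwidth $w^2\asymp\lambda/\tau$ gives a point bias of $O(1/n)$.* When Eq. 2.6 applies and $\partial_{\bar f}^2S$ and $\partial_{\bar t}^2S$ stay away from zero, no other order of $w$ does so, because one of the first two terms then dominates.

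## III. Bias and Variance of the Smoother

**(C) The smoother.** The lattice is $(f_0+k\,\delta f,\ t_0+j\,\delta t)$, with $\delta f\asymp1/N$ and an integer $\delta t\asymp N$. Any fixed overlap is allowed.

A kernel of type $(q,p)$, $0\le q<p$, has weights $\mu_j=H^{-1}K_H(j/H)$ which satisfy Riedel's moment conditions
$$\sum_j\mu_j(j/H)^m=q!\,\delta_{mq},\qquad0\le m<p .\tag{3.1}$$
The shapes $K_H$ vanish outside $[-1,1]$. As $H\to\infty$, they converge uniformly to a bounded, piecewise continuous function $K$.

We take $\mu^F$ of type $(0,p)$ and $\mu^T$ of type $(q,p)$, with limiting shapes $K_F$ and $K_T$. We assume that $H_F,H_T\to\infty$, and that the normalized halfwidths
$$h_F=H_F\,\delta f/\lambda,\qquad h_T=H_T\,\delta t/\tau$$
tend to zero. For a field $X$ on the lattice, write
$$\langle X\rangle=\sum_{k,j}\mu^F_k\mu^T_j\,X(f_0+k\,\delta f,\ t_0+j\,\delta t).$$
The estimate of $\partial_{\bar t}^q\theta(f_0,t_0)$ is $\hat\theta_q=h_T^{-q}\langle\hat\theta_\nu\rangle$. Frequency derivatives are handled by exchanging the roles of the two kernels.

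*The signal.* Expand $\theta$ to total degree $p$ in the slow variables about $(f_0,t_0)$. By Eq. 3.1, only the monomials $\bar t^q$, $\bar t^p$ and $\bar f^p$ can survive the smoothing. Hence
$$\langle\theta\rangle=h_T^q\,\partial_{\bar t}^q\theta+b_Fh_F^p+b_Th_T^p+o(h_F^p+h_T^p),\tag{3.2}$$
where
$$b_F=\delta_{q0}\,\frac{\partial_{\bar f}^p\theta}{p!}\int s^pK_F(s)\,ds,\qquad b_T=\frac{\partial_{\bar t}^p\theta}{p!}\int s^pK_T(s)\,ds .$$

*The noise.* By Eq. 2.2, the correlation of $\xi=\xi(f,t)$ and $\xi'=\xi(f+u,t+s)$ has modulus
$$\chi(u,s)=\Big|\int V(u')V(u'-u)e^{-2\pi iu's}du'\Big|=\Big|\sum_l\nu_l\nu_{l+s}e^{2\pi ilu}\Big| .$$
The sum vanishes for $|s|\ge N$. In the integral, $|u|\le|u'|+|u'-u|$ and the Cauchy–Schwarz inequality give $|u|\chi\le2w$.

The covariance of the logarithms is given by a known identity (Hough et al. (2009), Section 3.5; see also Ephraim & Roberts (2005)):
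$$\mathrm{Cov}[\ln|\xi|^2,\ln|\xi'|^2]=\sum_{m\ge1}\frac{\chi^{2m}}{m^2}.\tag{3.3}$$
To verify it, use
$$\ln z=\int_0^\infty(e^{-a}-e^{-az})\frac{da}a,\qquad\mathrm Ee^{-a|\xi|^2-b|\xi'|^2}=\frac1{(1+a)(1+b)-ab\chi^2}.$$
The first integrand has one sign for each $z$, which justifies Fubini's theorem. Expanding the second formula in powers of $\chi^2$, the coefficient of $\chi^{2m}$ in the covariance is $\big(\int_0^\infty a^{m-1}(1+a)^{-m-1}da\big)^2=m^{-2}$.

Let $R(k,j)$ denote Eq. 3.3 at $\chi=\chi(k\,\delta f,j\,\delta t)$, for $|k\,\delta f|\le1/2$. The bounds on $\chi$ give a summable majorant independent of $n$:
$$\chi^2\le R(k,j)\le\frac{\pi^2}6\chi^2\le\frac{C\,\mathbf 1_{|j|\le C}}{1+k^2}.\tag{3.4}$$
Now
$$\mathrm{Var}\langle\eta\rangle=\sum_{k,j}R(k,j)\Big(\sum_l\mu^F_l\mu^F_{l+k}\Big)\Big(\sum_l\mu^T_l\mu^T_{l+j}\Big).$$
For either kernel, $H\sum_l\mu_l\mu_{l+k}$ is uniformly bounded, and tends to $\|K\|^2$ for fixed $k$. Also $H_FH_T=nh_Fh_T/(\delta f\,\delta t)$. Dominated convergence gives
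$$\mathrm{Var}\langle\eta\rangle=\frac{v+o(1)}{nh_Fh_T},\qquad v\equiv\|K_F\|^2\|K_T\|^2\,\delta f\,\delta t\sum_{k,j}R(k,j).\tag{3.5}$$
The number $v$ depends only on the taper, lattice and kernels. By Eq. 3.4 and $R(0,0)=\pi^2/6$, we have $v\asymp1$.

## IV. Expected Loss and Optimal Halfwidths

Define
$$L=\mathrm E\big|\hat\theta_q-\partial_{\bar t}^q\theta(f_0,t_0)\big|^2,\qquad Q=h_F^{2p}+h_T^{2p}+\frac1{nh_Fh_T},\qquad h_*=n^{-1/(2p+2)} .$$

**Theorem.** *Assume (A), (B), (C) and $w^2\asymp\lambda/\tau$. Then*
$$L=h_T^{-2q}\Big[(b_Fh_F^p+b_Th_T^p)^2+\frac v{\tau\lambda\,h_Fh_T}+o(Q)\Big].\tag{4.1}$$
*In particular, $h_F\asymp h_T\asymp h_*$ gives $L\asymp(\tau\lambda)^{-(p-q)/(p+1)}$.*

*If $q=0$ and $b_Fb_T\ge c$, then among halfwidths satisfying (C) the loss is asymptotically minimized by*
$$\frac{h_F}{h_T}=\Big(\frac{b_T}{b_F}\Big)^{1/p},\qquad(h_Fh_T)^{p+1}=\frac v{4p\,b_Fb_T\,\tau\lambda},\tag{4.2}$$
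*and for these halfwidths*
$$L=(1+o(1))\,\frac{p+1}p\,(4p\,b_Fb_T)^{1/(p+1)}\Big(\frac v{\tau\lambda}\Big)^{p/(p+1)}.\tag{4.3}$$

*Proof.* By Eq. 2.5, $h_T^q\hat\theta_q=\langle\theta\rangle+\langle\eta\rangle+\langle r\rangle$. Without the last term, Eqs. 3.2 and 3.5 give Eq. 4.1, in which the bracket is $O(Q)$. It therefore suffices to show that $\|\langle r\rangle\|_2^2=o(Q)$.

Considering $h_Fh_T\ge h_*^2$ and $h_Fh_T\le h_*^2$ separately shows that $Q\ge n^{-p/(p+1)}$. The weights have bounded absolute sum, so the triangle inequality gives
$$\|\langle r\rangle\|_2^2\le C\epsilon^{2\alpha}\le Cn^{-\alpha}.$$
Any $\alpha$ between $p/(p+1)$ and $1$ proves Eq. 4.1.

Now let $q=0$ and $b_Fb_T\ge c$. The two explicit terms of Eq. 4.1 have sum $\asymp Q$, so it is enough to minimize that sum. With $h^2=h_Fh_T$,
$$(b_Fh_F^p+b_Th_T^p)^2\ge4b_Fb_Th^{2p},$$
with equality exactly when $b_Fh_F^p=b_Th_T^p$. Minimizing $4b_Fb_Th^{2p}+v/(nh^2)$ over $h$ gives Eqs. 4.2 and 4.3. ∎

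For halfwidths of order $h_*$ we have $H_F\asymp H_T\asymp h_*\sqrt n=h_*^{-p}\to\infty$, so (C) holds. In particular, *the taper length is a fraction of order $n^{-p/(2p+2)}$ of the time halfwidth $\tau h_T$.*

*Remarks:*

*A) Bias coefficients of opposite sign*

When $b_Fb_T<0$, Eq. 4.1 still holds, but its explicit part has no minimizer. Riedel regularizes by multiplying the cross term by some $0<\beta<1$. The same argument minimizes the regularized expression. The result is Eq. 4.2, with $|b_T/b_F|$ in the ratio and $2(1-\beta)|b_Fb_T|$ in place of $4b_Fb_T$.

*B) Corrections to the printed formulas*

1. For $q\ge1$, Eq. 3.4 of Riedel (1993) has a bias term proportional to $\partial_{\bar f}^p\theta\,h_F^p/h_T^q$. This term is absent, because $\sum_j\mu^T_j=0$. For a stationary process, for example, $\hat\theta_q$ has mean exactly zero. The optimal constants derived from that term for $q\ge1$ do not apply, although the rate does.
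2. The time term in his Eq. 2.11 is nonnegative, whereas ours is proportional to $\partial_t^2S$. If $A$ depends only on $t$, then $\mathrm E|y|^2=\sum\nu_j^2S(t+j)$, so the bias is negative at a strict maximum of $S$.
3. His covariance approximation amounts to $(\pi^2/6)\chi^2$. This exceeds the exact value in Eq. 3.3 whenever $0<\chi<1$.
4. The halfwidth exponent is $1/(2p+2)$, as in his Section IV, and the ratio carries the power $1/p$. His abstract prints these differently, and his Eq. 4.2 interchanges the two derivatives.

*C) Optimality of the rate*

The upper bound $L\le Ch_*^{2(p-q)}$ uses only the bounds on the derivatives of $A$, and not their modulus of continuity. Over this larger class no estimator has a better rate, for any $q<p$. This is the analogue of Stone (1982), and follows from Le Cam's two point method.

Take a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)\psi^{(q)}(0)\ne0$. Compare $A_0=1$ with
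$$A_1=1+h_*^p\,\psi\Big(\frac{|f|-f_0}{\lambda h_*}\Big)\psi\Big(\frac{t-t_0}{\tau h_*}\Big).$$
The two values of $\partial_{\bar t}^q\theta(f_0,t_0)$ differ by at least $ch_*^{p-q}$. The second process is obtained from white noise by an operator $I+D$, with $\|D\|_{\rm op}\le Ch_*^p$ and $\|D\|_{\rm HS}^2\le Cnh_*^{2p+2}=C$. For any finite record, its covariance therefore has eigenvalues $1+\ell_i$ with $\max|\ell_i|\to0$ and $\sum\ell_i^2\le C$.

The Kullback divergence $\frac12\sum(\ell_i-\ln(1+\ell_i))$ is thus bounded. When the divergence is at most $C$, every test has an error probability of at least $e^{-C}/4$ under one of the two laws (Tsybakov (2009), Theorem 2.2). Every estimator consequently has loss at least $ch_*^{2(p-q)}$ at $A_0$ or at $A_1$.

## V. Data-based Halfwidths

The halfwidths in Eq. 4.2 depend on the unknown pair $d=(\partial_{\bar f}^p\theta,\partial_{\bar t}^p\theta)$. Following Riedel's two stage scheme, we estimate it by $\hat d$, using kernels of types $(p,p+2)\times(0,p+2)$ and $(0,p+2)\times(p,p+2)$. Both pilot halfwidths are $h_1\asymp n^{-1/(2p+6)}$. The taper is balanced throughout this section.

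Put $\kappa=1/(p+3)$, and take $\alpha=1-\kappa$ in Eq. 2.5. By Taylor's theorem, the signal contributes $d+o(1)$ to $\hat d$. The other two terms have root mean square at most
$$Ch_1^{-p}\big[(nh_1^2)^{-1/2}+n^{-\alpha/2}\big]\le Cn^{-\kappa}.$$
Chebyshev's inequality gives, for every fixed $\delta>0$,
$$\mathrm P(|\hat d-d|>\delta)=O(n^{-2\kappa}).\tag{5.1}$$

A *regularized rule* is a map $\Phi:\mathbb R^2\to[1/M,M]^2$, with $M$ and a Lipschitz constant independent of $n$. It prescribes the halfwidths $(h_F,h_T)=h_*\Phi(d)$. An example is Eq. 4.2, with $b_F$ and $b_T$ replaced by their absolute values clipped to a fixed compact interval of $(0,\infty)$.

**Proposition 2.** *In addition to the hypotheses of the theorem, let the final stage shapes $K_H$ and $K$ be Lipschitz on the line, with $K_H'\to K'$ in $L^2$. For any regularized rule, the loss with halfwidths $h_*\Phi(\hat d)$ is $1+o(1)$ times the loss with halfwidths $h_*\Phi(d)$.*

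*In particular, the plug-in estimate attains Eq. 4.3 when $q=0$, $b_Fb_T>0$, and the clipping interval contains $|b_F|$ and $|b_T|$.*

*Proof.* Put $J=h_*^{-p}$. Label each lattice point by its slow displacement $z$ from $(f_0,t_0)$, in units of $h_*$. Only the points in $[-M,M]^2$ are used. They form $O(J)$ rows of $O(J)$ points, with cell area $a\asymp J^{-2}$.

For halfwidths $h_*s$, where $s=(s_F,s_T)\in[1/M,M]^2$, the weights are $a\mathcal K_s(z)$, with
$$\mathcal K_s(z)=\frac{K_{F,H_F}(z_1/s_F)\,K_{T,H_T}(z_2/s_T)}{s_Fs_T}.$$
By Eqs. 2.5 and 3.2, the normalized error is
$$h_*^{q-p}(\hat\theta_q-\partial_{\bar t}^q\theta)=s_T^{-q}\big[b_Fs_F^p+b_Ts_T^p+G(s)\big]+e(s),\qquad G(s)=aJ\sum_z\mathcal K_s(z)\eta_z .\tag{5.2}$$
Here $\sup_s|e(s)|\le o(1)+CaJ\sum_z|r_z|$. This tends to zero in mean square, because $Jn^{-\alpha/2}\to0$.

Summation by parts separates the halfwidths from the noise:
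$$G(s)=\int_{[-M,M]^2}\partial_1\partial_2\mathcal K_s(\zeta)\,P(\zeta)\,d\zeta,\qquad P(\zeta)=aJ\sum_{z_1\ge\zeta_1,\ z_2\ge\zeta_2}\eta_z .$$
Let $\Gamma$ be the $L^2$ norm of $P$ over the square. We apply the Cauchy–Schwarz inequality, the convergence $K_H'\to K'$, and the continuity of dilations in $L^2$. Changing $s$ from $\Phi(d)$ to $\Phi(\hat d)$ then changes the main term of Eq. 5.2 by at most
$$(1+\Gamma)\big[\omega(\delta)+o(1)+C\,\mathbf 1_{|\hat d-d|>\delta}\big],\tag{5.3}$$
where $\omega(\delta)\to0$ as $\delta\to0$, and the $o(1)$ is deterministic.

Eq. 3.4 gives $\mathrm EP(\zeta)^2\le C$, so $\mathrm E\Gamma^2\le C$. For the indicator in Eq. 5.3 we need a crude fourth moment. Write $P(\zeta)=\sum_jD_j$, where $D_j$ collects the points at the $j$th lattice time. Eq. 3.4 gives $\mathrm ED_j^2\le C/J$, and the triangle inequality gives $\|D_j\|_m\le C_m$ for every $m$. Moreover,
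$$D_j^4\le n^\kappa D_j^2+n^{-1}D_j^{2p+10},$$
as is seen by comparing $D_j^2$ with $n^\kappa$.

Transforms of $W$ at times at least $N$ apart are uncorrelated and jointly circular Gaussian, hence independent. The $D_j$ therefore split into a bounded number of classes, each consisting of independent centered variables. In each class,
$$\mathrm E\Big(\sum D_j\Big)^4\le3\Big(\sum\mathrm ED_j^2\Big)^2+\sum\mathrm ED_j^4\le Cn^\kappa .$$
Thus $\mathrm E\Gamma^4\le Cn^\kappa$, and Eq. 5.1 gives
$$\mathrm E\big[(1+\Gamma)^2\mathbf 1_{|\hat d-d|>\delta}\big]=O(n^{\kappa/2}n^{-\kappa})\to0 .$$
Letting $n\to\infty$ and then $\delta\to0$, the two normalized errors differ by $o(1)$ in mean square. By the theorem, the one at $\Phi(d)$ has mean square at least $c$. ∎

## VI. Discussion

The proof of the theorem consists of Lemmas 1 and 2, Taylor's theorem, and a variance calculation for white noise. It is short because the remainder in Eq. 2.5 does not have to average out. Its correlations, with itself and with the noise, are irrelevant, so the nonstationary process is examined at only one point at a time. The comparison uses only first derivatives of $A$, which may be complex. It is the same for every kernel order and lattice overlap, and it also controls the remainder for data-based halfwidths.

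The Gaussian hypothesis is the one under which Riedel computes the variance. Assumption (B) keeps his taper constants bounded, and it excludes the untapered window. The frequencies $0$ and $1/2$ are excluded because the transform is real there and the variance changes.

We have proved the leading order loss and the efficiency of the two stage plug-in rule. We do not treat the higher order bias terms, the rate at which the efficiency ratio tends to one, the three stage initializations, or the coherence estimates which Riedel also discusses.

## Bibliography

1. Arcones, M.A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* **22**, 2242–2274.
2. Brockwell, P.J. and Davis, R.A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer, New York.
3. Dahlhaus, R. (1996). Asymptotic statistical inference for nonstationary processes with evolutionary spectra. In *Athens Conference on Applied Probability and Time Series Analysis*, Vol. II. Springer, New York.
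4. Dahlhaus, R. (2012). Locally stationary processes. *Handbook of Statistics* **30**. arXiv:1109.4174.
5. Ephraim, Y. and Roberts, W.J. (2005). On second-order statistics of log-periodogram with correlated components. *IEEE Signal Process. Lett.* **12**, 625–628.
6. Fan, J. and Kreutzberger, E. (1998). Automatic local smoothing for spectral density estimation. *Scand. J. Statist.* **25**, 359–369.
7. Faÿ, G., Moulines, E. and Soulier, P. (2002). Nonlinear functionals of the periodogram. *J. Time Ser. Anal.* **23**, 523–553.
8. Hough, J.B., Krishnapur, M., Peres, Y. and Virág, B. (2009). *Zeros of Gaussian Analytic Functions and Determinantal Point Processes.* Amer. Math. Soc., Providence.
9. Priestley, M.B. (1965). Evolutionary spectra and non-stationary processes. *J. Roy. Statist. Soc. Ser. B* **27**, 204–237.
10. Priestley, M.B. (1966). Design relations for non-stationary processes. *J. Roy. Statist. Soc. Ser. B* **28**, 228–240.
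11. Riedel, K.S. (1993). Optimal data-based kernel estimation of evolutionary spectra. *IEEE Trans. Signal Process.* **41**, 2439–2447. arXiv:1803.03897.
12. Riedel, K.S. and Sidorenko, A. (1996). Adaptive smoothing of the log-spectrum with multiple tapering. *IEEE Trans. Signal Process.* **44**. arXiv:1803.03995.
13. Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.
14. Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

## Appendix A: Unbalanced tapers

Riedel's expansion is also meant for tapers of nonoptimal length, provided that the point bias is of lower order than the error of the smoother. Nothing above depends on this extension.

**Proposition 3.** *Under (A), (B) and (C), Eq. 4.1 holds whenever $\epsilon^4=o(Q)$.*

*Proof.* We begin with the mean. By Lemma 1, $\beta\equiv|\mathrm Ey^2|/\mathrm E|y|^2=O(\epsilon)$. In principal axes, $|y|^2$ has the law of $(\mathrm E|y|^2)\,|\xi|^2(1+\beta\cos2\phi)$, where $\phi=\arg\xi$ is uniform. Proposition 1 then gives $\mathrm E\hat\theta_\nu=\theta+O(\epsilon^2)$, and this error is $o(Q^{1/2})$.

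It remains to show that Eq. 3.5 holds for $\langle\hat\theta_\nu\rangle$. Consider transforms $y,y'$ at lattice offset $(k,j)$. Let $\tilde R$ be the covariance of $\ln|y|^2$ and $\ln|y'|^2$, and let $\varrho=|\mathrm Ey\bar y'|+|\mathrm Eyy'|$. Lemmas 2 and 1 give
$$\tilde R=R(k,j)+O(\epsilon^\alpha),\qquad\varrho\le C(\chi+\epsilon).\tag{A1}$$

We also have $|\tilde R|\le C\varrho^2$, by the usual Hermite rank argument (Arcones (1994)). Standardize the two planar Gaussian vectors, and rotate them so that their cross-covariance is diagonal. Its entries are $O(\varrho)$. The centered logarithms are even functions with bounded variance, so their Hermite expansions start in degree two. The bound follows from the Cauchy–Schwarz inequality.

Next, Eq. 2.3 implies
$$\Big\|\sum_la_lF(u,l)e^{2\pi ilu}\Big\|\le\|a\|\big(\sup|F|+2N\sup|\partial_sF|\big).$$
Apply this to the two terms obtained by differentiating Eq. 2.4 in $u$. Apply it also to the two terms of $(1-e^{2\pi iu})g$ obtained by differencing $\nu_lA(f+u,t+l)$ in $l$. At every frequency $f$, this gives
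$$\|\partial_ug\|\le C(N+1/\lambda)\le CN,\qquad\|ug\|\le C(w+1/\tau)\le C/N .$$

With $\tilde g$ the function of Eq. 2.4 for $y'$,
$$|\mathrm Ey\bar y'|=\Big|\int g(u)\,\overline{\tilde g(u-k\,\delta f)}\,e^{-2\pi iuj\delta t}du\Big| .$$
Integration by parts bounds this by $C/|j|$, and the argument used for $\chi$ bounds it by $C/|k|$. The same bounds hold for $\mathrm Eyy'$. Indeed, conjugating $y'$ reverses its frequency, which does not decrease its distance on the circle from the frequency of $y$. Together with Eq. A1, we obtain
$$|\tilde R|\le C\chi^2+C\min\big(\epsilon^2,(|j|+|k|)^{-2}\big).$$

The first term has the summable majorant of Eq. 3.4. For the second, note that $\sum_m\min(\epsilon^2,m^{-2})\le C\epsilon$ and $\epsilon\asymp h_F/H_F+h_T/H_T$. Its sum over $|k|\le2H_F$, $|j|\le2H_T$ is therefore at most
$$C\epsilon\min(H_F,H_T)\le C(h_F+h_T)\to0 .$$

By Eq. A1 and dominated convergence, $\sum_{k,j}\sup|\tilde R-R(k,j)|\to0$, where the supremum is over pairs in the kernel support with offset $(k,j)$. There are $O(H_FH_T)$ weights, each of size $O(1/H_FH_T)$. Hence
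$$\mathrm{Var}\langle\hat\theta_\nu\rangle-\mathrm{Var}\langle\eta\rangle=o\big(1/(H_FH_T)\big)=o(Q).\qquad∎$$
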